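# How Many Chunks Does It Take to Replace Probabilistic Caching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint rate allocation and content placement in cache networks with fixed routes relies on caches that redraw their contents, independently, forever. We ask how much weighted $\alpha$-fair utility is lost if each item is instead cut into $k$ equal, uncoded chunks that are placed once, with no cache or link capacity exceeded. For $0\le\alpha<2$, the worst-case normalized loss over all networks is $\Theta((\ln\ln k)^3/\ln k)$. For $\alpha\ge2$, it is infinite for every $k$. If caches are enlarged by a factor $\sigma\in(1,2)$, the threshold moves to $\alpha=1+\sigma$, and below it the loss is asymptotic to $k^{1-\sigma}/(1+\sigma-\alpha)$.

## I. Introduction

Since the work of Kelly et al. [1], congestion control has been understood as utility maximization under link capacity constraints. Kamran, Moharrer, Ioannidis, and Yeh [2] extended this framework to *cache networks*, where a request is served by the first node on its path that holds the requested item. In their problem, UtilityMax, node $v$ stores item $i$ with probability $y_{vi}$. These probabilities are optimized jointly with the admitted rates.

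A solution is implemented by drawing a fresh placement in every time period. Links are therefore within capacity only on average, and the traffic needed to refill the caches is not counted. Rounding to a deterministic placement is listed as an open problem in [2].

There is an obvious static substitute: cut each item into $k$ chunks, and store a fraction $y_{vi}$ of them. Consider a cache with one slot and two items of unit demand, each fetched over its own link of capacity $1/2$. Storing each item with probability $1/2$ admits both demands. Storing one item permanently does not, but storing half of each item does.

Longer paths are less forgiving. After $t$ such caches, probabilistic placement forwards a fraction $2^{-t}$ of a request's traffic, and the next link may be sized accordingly. A static placement forwards either nothing or a fraction of at least $1/k$. It is thus unclear whether *any* number of chunks suffices for all networks at once.

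We answer this question by determining the worst-case normalized utility loss for $\alpha$-fair utilities [3]. Our contributions are the following.

1. For $0\le\alpha<2$, the loss is $\Theta((\ln\ln k)^3/\ln k)$. Hence, to guarantee a small loss $\delta$ on every network, $\exp(\Theta(\delta^{-1}\ln^3(1/\delta)))$ chunks are necessary and sufficient. The upper bound comes from a rounding algorithm that each node runs on its own. The lower bound needs only two items.
2. Without chunking, the loss is exactly $1/(2-\alpha)$ for $\alpha<2$. Cycling through $k$ whole-item placements in equal time shares improves this by a factor of at most 4, however large $k$ is. For $\alpha\ge2$, the loss is infinite for every $k$.
3. If caches are enlarged by a factor $\sigma\in(1,2)$, the loss is $(1+o(1))k^{1-\sigma}/(1+\sigma-\alpha)$ for $\alpha<1+\sigma$, and infinite otherwise. For $\alpha<2$, any fixed proportion of spare storage thus reduces the required number of chunks from exponential to polynomial in $1/\delta$.

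Section II discusses earlier work, and Section III defines the model. Section IV contains our algorithms and guarantees, and Section V concludes. Longer proofs appear in the appendices.

## II. Related Work

**Rounding in cache networks.** When link loads enter only through the objective, as routing or queueing costs, submodularity allows a probabilistic placement to be rounded without loss [4], [5]. The standard tool is pipage rounding [6]. It preserves one objective, whereas we must preserve one constraint per link.

**Caching under link capacities.** The closest work is [2], whose model we adopt. Li et al. [7] optimize probabilistic caching and routing under similar constraints, which again hold in expectation. Xie et al. [8] study the complexity and approximability of capacitated caching and routing. Our upper bounds apply to any feasible solution of UtilityMax with finite utility, so they can follow either algorithm of [2].

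**Randomized rounding.** Suppose that the total demand routed over each link is at most $\Delta$ times its capacity, and sample one placement per chunk index. The argument of Raghavan and Thompson [9] then gives loss $\delta$ with $O(\delta^{-2}\Delta\ln|\mathcal E|)$ chunks, where $\mathcal E$ is the set of links. We know of no earlier bound that tends to zero with $k$ uniformly over networks.

**Chunking and splitting.** The benefit of chunking has been measured in content delivery networks [10]. The number of packets per file is a known bottleneck in coded multicasting [11]. Our model has neither coding nor multicast, so the obstruction is different. An analogous question for routing is the cost of not splitting flows [12].

**Probabilistic tools.** Daniels [13] showed that the empirical distribution function $F_k$ of $k$ uniform samples satisfies $\mathrm P(\sup_s F_k(s)/s>x)=1/x$ for $x\ge1$, regardless of $k$. This suggests that more chunks need not help, and Lemma 5 is a related inequality for dependent chunks. We also use systematic sampling [14], which is applied to caches in [15] and [2], and a size-biased change of measure in the style of [16].

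## III. System Model

### A. Network Model

**Caches and requests.** As in [2], the network is a symmetric directed graph $G(\mathcal V,\mathcal E)$ with link capacities $C_e>0$ and integer cache capacities $c_v\ge0$. Items in the catalog $\mathcal I$ have equal size, and each has designated servers that always store it. A request $n=(i,p)\in\mathcal N$ consists of an item $i$ and a simple path $p=(p_1,p_2,\dots)$ ending at a designated server of $i$. It has demand $\bar\lambda_n>0$ and admitted rate $\lambda_n\in[0,\bar\lambda_n]$. Responses travel over the links $e_{n,t}=(p_{t+1},p_t)$.

**Probabilistic placement.** Node $v$ stores item $i$ with probability $y_{vi}$, independently of other nodes, and $y_{vi}=1$ at designated servers. Request $n=(i,p)$ misses at its first $t$ nodes with probability
$$S_{n,t}=\prod_{s\le t}(1-y_{p_si}),\qquad S_{n,0}=1 .$$

**Utility.** Fix $\alpha\ge0$. Request $n$ has a weight $\omega_n>0$ and utility $U_n(\lambda)=\omega_n\lambda^{1-\alpha}/(1-\alpha)$, or $\omega_n\ln\lambda$ if $\alpha=1$. UtilityMax maximizes $U(\boldsymbol\lambda)=\sum_nU_n(\lambda_n)$ over $(\boldsymbol\lambda,\boldsymbol Y)$ subject to
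$$\sum_{(n,t):\,e_{n,t}=e}\lambda_nS_{n,t}\le C_e\quad\forall e\in\mathcal E,\qquad\sum_iy_{vi}\le c_v\quad\forall v\in\mathcal V.\tag{1}$$

### B. Problem Formulation

Let $\sigma\ge1$ be a *storage factor*; $\sigma=1$ means no extra storage. A *$k$-placement* gives each node $v$ a set $X_{vi}\subseteq[k]$ of chunks of each item $i$, subject to
$$\sum_i|X_{vi}|\le\lceil\sigma kc_v\rceil .$$
Designated servers hold all chunks of their items. Each chunk is fetched from the first node on the path that holds it.

Let $N_{n,t}$ count the chunks of the requested item held by none of $p_1,\dots,p_t$. Rates are feasible for the placement if they do not exceed the demands and satisfy the link constraints in (1), with $N_{n,t}/k$ in place of $S_{n,t}$.

Let $\boldsymbol\lambda^*$ be optimal for UtilityMax, and let $U^{(k)}$ be the best utility over all $k$-placements and their feasible rates. We study
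$$\Lambda_\alpha(k,\sigma)=\sup_{\text{instances}}\ \frac{U(\boldsymbol\lambda^*)-U^{(k)}}{\sum_n\omega_n(\lambda_n^*)^{1-\alpha}} .$$
Under this normalization, scaling all rates by $1-\delta$ costs $\delta+O(\delta^2)$. For $\alpha=0$, the loss is the fraction of weighted throughput lost. For $\alpha=1$, it is the logarithm of the factor lost in the weighted geometric mean of the rates.

Setting $\varphi(x)=\int_1^xu^{\alpha-2}\,du$, we have, for any random variable $Z\ge1$,
$$U_n(\lambda)-U_n(\lambda/x)=\omega_n\lambda^{1-\alpha}\varphi(x),\qquad\mathbb E\varphi(Z)=\int_1^\infty x^{\alpha-2}\,\mathrm P(Z>x)\,dx.\tag{2}$$
Asymptotic notation refers to $k\to\infty$, with constants depending only on $\alpha$ and $\sigma$.

## IV. Static Placement and Rate Allocation

Both of our algorithms start from a feasible pair $(\boldsymbol\lambda,\boldsymbol Y)$ of finite utility. They draw a single $k$-placement, which holds all of item $i$ wherever $y_{vi}=1$. They then set
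$$\lambda_n'=\frac{\lambda_n}{Z_n^*},\qquad Z_n^*=\max_{t\ge0:\,S_{n,t}>0}\frac{N_{n,t}}{kS_{n,t}}\ \ge1.\tag{3}$$
Since $\lambda'_nN_{n,t}/k\le\lambda_nS_{n,t}$ for every $t$, these rates are feasible for *every* outcome of the draw. By (2), any bound on $\mathbb E\varphi(Z_n^*)$ that holds for all requests in all instances also bounds $\Lambda_\alpha$.

We *round systematically* a nonnegative vector $(a_i)$ with partial sums $s_i$ by drawing $\Theta$ uniformly from $[0,1)$ and setting $A_i=\lfloor s_i+\Theta\rfloor-\lfloor s_{i-1}+\Theta\rfloor$. Each coordinate is thereby rounded up or down without bias, and so is the sum.

**Lemma 1.** *Let $a\in[0,f]$, and let $A\in\{\lfloor a\rfloor,\lceil a\rceil\}$ have mean $a$. A uniformly random $A$-subset of $[f]$ avoids $r$ given elements with probability at most $(1-a/f)^r$. Equality holds for $r=1$.*

*Proof.* The probability equals $\mathbb E\binom{f-A}{r}/\binom fr$. The numerator is the value at $f-a$ of the piecewise linear interpolation of the convex sequence $j\mapsto\binom jr$. By Jensen's inequality, it is at most $\mathbb E\binom Br=\binom fr(1-a/f)^r$, where $B$ is binomial with parameters $f$ and $1-a/f$. For $r=1$ the sequence is linear. ∎

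### A. Placement Without Extra Storage

**Algorithm description.** A few chunks that survive far along a path can make $Z_n^*$ large. To prevent this, we store most chunks slightly more often than $\boldsymbol Y$ prescribes. We pay for it by storing the remaining chunks less often, and we limit the damage by tying those into large blocks.

For large $k$, let
$$\rho=\frac1{\ln k},\quad\ell=\ln\ln k,\quad\eta=2\ell\rho,\quad g=\lceil\rho^3k\rceil,\quad h=\lceil\eta\ell k/g\rceil .$$
Divide the chunks of every item into $h$ *blocks* of $g$ chunks each and $f=k-gh$ *loose* chunks. All nodes use the same division. Put $\varepsilon=gh/k$ and $\gamma=\eta(1-\varepsilon)/\varepsilon$. Then
$$\varepsilon\sim2\ell^2\rho,\qquad\gamma\sim1/\ell,\qquad\gamma\le1/\ell,\qquad k^{-\eta/2}=\rho .$$
Nodes execute the following steps independently. We drop the node index $v$.

> **Algorithm 1.**
>
> 1. Add a dummy item if necessary, so that $c=\sum_iy_i$ is an integer at most $c_v$. Put $z_i=1-y_i$.
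> 2. Set $\bar z_i=z_i\max\{z_i^\eta,\rho\}$ and $\tilde z_i=(z_i-(1-\varepsilon)\bar z_i)/\varepsilon$. Set $a_i=h(1-\tilde z_i)$ and $b_i=f(1-\bar z_i)$.
> 3. Round $(a_i)$ systematically to $(A_i)$, and store $A_i$ uniformly random blocks of each item $i$. Let $\xi=g\sum_i(a_i-A_i)$.
> 4. Call $i$ *heavy* if $z_i<1/2$, and *light* otherwise. Let $H=\sum_{\text{heavy}}z_i$ and $b_L=\sum_{\text{light}}b_i$. If $H\ge1$, put $\theta_i=z_i/H$ for heavy $i$. If $H<1$ and $b_L>0$, put $\theta_i=b_i/b_L$ for light $i$. All other $\theta_i$ are zero.
> 5. With fresh randomness, round $(b_i+\theta_i\xi)$ systematically to $(B_i)$, and store $B_i$ uniformly random loose chunks of each item $i$.

Step 4 passes the rounding error of the blocks to items that can absorb it.

**Guarantees.** Our main result is that Algorithm 1 is worst-case optimal up to a constant factor.

**Theorem 1.** *For every $\alpha\in[0,2)$ there is a constant $C_\alpha$ such that, for all sufficiently large $k$,*
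$$\frac{(\ln\ln k)^3}{8000\ln k}\ \le\ \Lambda_\alpha(k,1)\ \le\ C_\alpha\frac{(\ln\ln k)^3}{\ln k}.$$
*Under Algorithm 1, the upper bound holds for $\mathbb E\varphi(Z_n^*)$, for every request $n$. The lower bound holds already for catalogs of two items.*

The upper bound rests on two lemmas, one about a node and one about a path. They are proved in Appendices A and B.

**Lemma 2.** *For large $k$, Algorithm 1 is well defined, stores at most $kc_v$ chunks, and stores all of each item with $z_i=0$. Let $\nu=40\rho^3$. For every item with $z_i>0$:*

- *(a) each block is missing with probability at most $z_i^{1-\gamma}$;*
- *(b) each loose chunk is missing with probability $\bar z_i$;*
- *(c) two distinct loose chunks are both missing with probability at most $\bar z_i^2z_i^{-\nu}$.*

**Lemma 3.** *Under Algorithm 1, for every request $n$ and every $u>0$,*
$$\mathrm P(Z_n^*>1+2u)\le\mathrm e^3\varepsilon u^{\gamma-1}+\min\{1,O(\rho^2)u^{-2}\}+\frac\rho{1+u}.$$

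For the lower bound, we use networks in which every sequence of caches carries a request. A typical request then sees essentially independent samples of the cache contents, however these were chosen.

**Definition 1.** For $z\in(0,1)$, a *$(k,z)$-process* is an i.i.d. sequence $X_1,X_2,\dots$ of random subsets of $[k]$. Chunk $j$ is *alive* at time $t$ if it lies in none of $X_1,\dots,X_t$. Write $q_j=\mathrm P(j\notin X_1)=z^{\beta_j}$, with $\beta_j\in[0,\infty]$. For $J\subseteq[k]$, let
$$Z_t^J=\frac{|\{j\in J:\ j\text{ is alive at time }t\}|}{kz^t}.$$
Let $Z_t=Z_t^{[k]}$ and $Z^*=\sup_{t\ge0}Z_t$.

**Lemma 4.** *Fix integers $1\le c<m$, let $z=1-c/m$, and let $x_0>1$. Suppose that every family of $(k,z)$-processes, indexed by $i\in[m]$, with*
$$\sum_{i,j}(1-q_{ij})\le\lceil\sigma kc\rceil\tag{4}$$
*satisfies $\frac1m\sum_i\int_1^{x_0}x^{\alpha-2}\,\mathrm P(Z_i^*>x)\,dx\ge\Lambda_0$. Then $\Lambda_\alpha(k,\sigma)\ge\Lambda_0$, even on instances with $m$ items.*

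**Lemma 5.** *For every $(k,z)$-process and every $x\ge1$,*
$$\mathrm P(Z^*>x)\ge\sum_{j=1}^k\Big(\frac z{kx}\Big)^{\max\{\beta_j,1\}}.$$

**Lemma 6.** *There is an absolute constant $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, and a $(k,\frac12)$-process has $\frac1k\sum_jq_j\ge\frac12$ and $\mathbb E\min\{Z^*-1,1\}\le\delta$, then*
$$\ln(4k)\ge\frac{\ln^3(1/\delta)}{808\,\delta}.$$

Lemmas 4 and 5 are proved in Appendix C, and Lemma 6 in Appendix D.

*Proof of Theorem 1.* Substitute $x=1+2u$ in (2) and apply Lemma 3. The range $u\le1$ contributes $O(\varepsilon/\gamma+\rho)$. The range $u\ge1$ contributes $O(\varepsilon+\rho)\int_1^\infty u^{\alpha-3+\gamma}\,du$, which is $O(\varepsilon)$ once $\gamma\le(2-\alpha)/2$. Since $\varepsilon/\gamma\sim2\ell^3\rho$, the upper bound follows.

For the lower bound, apply Lemma 4 with $c=1$, $m=2$, and $x_0=2$. By (4), one of the two processes has $\frac1k\sum_jq_j\ge\frac12$. Let $\delta=\ell^3\rho/1000$. Then $\ln(1/\delta)\sim\ell$, so the conclusion of Lemma 6 is false for large $k$. This process therefore has
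$$\int_1^2\mathrm P(Z^*>x)\,dx=\mathbb E\min\{Z^*-1,1\}>\delta .$$
As $x^{\alpha-2}\ge1/4$ on $[1,2]$, we may take $\Lambda_0=\delta/8$. ∎

**Time sharing.** Call a $k$-placement *layered* if, for each $j\in[k]$, node $v$ holds the $j$-th chunk of at most $c_v$ items. Its loads are the average loads of a cycle through $k$ whole-item placements in equal time shares. Sampling one placement from $\boldsymbol Y$ per chunk index produces a layered placement. The next result shows that this restriction is costly.

**Proposition 1.** *Let $0\le\alpha<2$. If only layered placements are allowed, the worst-case loss is at least $1/(4(2-\alpha))$ for every $k$.*

*Proof.* Use the construction in Lemma 4 with $c=1$ and $m=2$. A layered placement has $q_{1j}+q_{2j}\ge1$, so $\min_i\beta_{ij}\le1$ for every $j$. Lemma 5 gives $\frac12\sum_i\mathrm P(Z_i^*>x)\ge1/(4x)$. Integrate, and let $x_0\to\infty$. ∎

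### B. Whole Items and Extra Storage

With spare storage, blocks are unnecessary. Each node independently rounds the vector $\big(k(1-z_i^\sigma)\big)_i$ systematically, and stores that many uniformly random chunks of each item. Since $1-z_i^\sigma\le\sigma y_i$, the result is a $k$-placement. Rates are again set by (3).

**Theorem 2.** *Let $\sigma\ge1$ and $\alpha\ge0$.*

- *(a) If $\alpha\ge1+\sigma$, then $\Lambda_\alpha(k,\sigma)=\infty$ for every $k$.*
- *(b) If $\alpha<1+\sigma$, then $\Lambda_\alpha(1,\sigma)=1/(1+\sigma-\alpha)$.*
- *(c) If $\alpha<1+\sigma$ and $1<\sigma<2$, then for all sufficiently large $k$,*
$$0\ \le\ \Lambda_\alpha(k,\sigma)-\frac{k^{1-\sigma}}{1+\sigma-\alpha}\ \le\ O\big(k^{2-2\sigma}+k^{-1}\big).$$

The proof is in Appendix E. With $\sigma=1$, part (b) says that some whole-item placement retains half of the optimal throughput. Likewise, some whole-item placement retains a fraction $1/\mathrm e$ of the optimal geometric mean rate. Neither constant can be improved.

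## V. Conclusion

For $\alpha<2$, static uncoded placement can approach the utility of probabilistic caching with a number of chunks that does not depend on the network. This number is exponential in the inverse accuracy without extra storage, and polynomial with a fixed proportion of extra storage. Theorem 1 is asymptotic, and Algorithm 1 needs a very large $k$.

Our lower bounds use large networks with prescribed paths and a separate set of bottleneck links for each request. The loss on trees, or under shortest-path routing, remains open. So does the leading constant in Theorem 1.

## Appendix A: Proof of Lemma 2

We have $\varepsilon\gamma=(1-\varepsilon)\eta$, so the weighted AM–GM inequality gives $\varepsilon z^{1-\gamma}+(1-\varepsilon)z^{1+\eta}\ge z$. Together with $z_i^{1+\eta}\le\bar z_i\le z_i$, this yields $z_i\le\tilde z_i\le z_i^{1-\gamma}$. Hence $a_i\in[0,h]$, and (a) holds. If $z_i=0$, then $a_i=h$, $b_i=f$, and $\theta_i=0$, so the whole item is stored.

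By construction, $ga_i+b_i=ky_i$. Therefore
$$d:=g\Big(hc-\sum_ia_i\Big)=f\sum_i(z_i-\bar z_i)\ge0 .$$
The variable $d+\xi=g(hc-\sum_iA_i)$ is an unbiased rounding of $d$ to an adjacent multiple of $g$. Consequently,
$$\mathbb E\xi=0,\qquad|\xi|\le g,\qquad\xi\ge-d,\qquad\mathbb E\xi^2\le gd .$$
We claim that, for every item with $z_i>0$,
$$0\le b_i+\theta_i\xi\le f,\qquad\frac{\theta_i^2\,\mathbb E\xi^2}{(f\bar z_i)^2}\le\nu\ln\frac1{z_i}.\tag{5}$$
This is immediate when $\theta_i=0$.

*Case $H\ge1$.* A heavy item has $\theta_i\le z_i\le\bar z_i/\rho$. Hence $|\theta_i\xi|/(f\bar z_i)\le g/(f\rho)=O(\rho^2)$. Since $f-b_i=f\bar z_i$, $b_i\ge f/2\ge g$, and $\ln(1/z_i)\ge\ln2$, claim (5) holds for large $k$.

*Case $H<1$.* Since $c$ is an integer, so is $\sum_{\text{light}}y_i-H$. This number exceeds $-1$, so $\sum_{\text{light}}y_i\ge H$. It follows that
$$b_L=f\sum_{\text{light}}(y_i+z_i-\bar z_i)\ge f\Big(H+\sum_{\text{light}}(z_i-\bar z_i)\Big)\ge d .$$
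If $b_L=0$, then $d=0$ and $\xi=0$. Otherwise, consider a light item. It has $b_i+\theta_i\xi=b_i(1+\xi/b_L)\ge0$. Also $\bar z_i\ge z_i^2\ge1/4$, so $b_i+\theta_i\xi\le3f/4+g\le f$. Finally,
$$\theta_i^2\,\mathbb E\xi^2\le gb_i\le gf(1-z_i^2)\le2gf\ln(1/z_i).$$
The ratio in (5) is thus at most $32(g/f)\ln(1/z_i)$, and $32g/f\le\nu$ for large $k$.

In both cases $\sum_i\theta_i\xi=\xi$. The vector rounded in Step 5 therefore has the integer sum $kc-g\sum_iA_i$, and exactly $kc$ chunks are stored, counting those of the dummy item.

Now apply Lemma 1 conditionally on $\xi$. A loose chunk is missing with probability $\mathbb E(\bar z_i-\theta_i\xi/f)=\bar z_i$. By (5), two loose chunks are both missing with probability at most
$$\mathbb E(\bar z_i-\theta_i\xi/f)^2\le\bar z_i^2\big(1+\nu\ln(1/z_i)\big)\le\bar z_i^2z_i^{-\nu}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Drop the index $n$, and consider only times $t$ with $S_t>0$. The path is simple, so its nodes act independently. Write $N_t/(kS_t)=Z_t^{\rm block}+Z_t^{\rm loose}$, according to the type of chunk.

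**Blocks.** Let $r_t$ count the blocks missing from all of the first $t$ nodes. By Lemma 2(a), $V_t=r_t\,(g/(kS_t))^{1-\gamma}$ is a nonnegative supermartingale. It starts at
$$V_0=\varepsilon(g/k)^{-\gamma}\le\varepsilon\rho^{-3\gamma}\le\mathrm e^3\varepsilon .$$
Since $r_t$ is an integer, $(Z_t^{\rm block})^{1-\gamma}\le V_t$. The maximal inequality for nonnegative supermartingales gives
$$\mathrm P\big(\max_tZ_t^{\rm block}>u\big)\le\mathrm e^3\varepsilon u^{\gamma-1}.$$

**Loose chunks.** Let $\bar S_t$ be the product of the values $\bar z$ at the first $t$ nodes. Let $M_t$ be the number of loose chunks missing from all of these nodes, divided by $f\bar S_t$. By Lemma 2(b), $M_t$ is a nonnegative martingale with $M_0=1$. Moreover, $Z_t^{\rm loose}\le M_t\bar S_t/S_t\le M_t$.

Let $t_0$ be the last time with $S_t\ge k^{-1/2}$. Then $\bar S_{t_0}\ge S_{t_0}^{1+\eta}\ge\rho k^{-1/2}$. By Lemma 2(b) and (c),
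$$\mathbb EM_{t_0}^2\le S_{t_0}^{-\nu}+\frac1{f\bar S_{t_0}}\le\mathrm e^{20\rho^2}+\frac{\sqrt k}{\rho f}=1+O(\rho^2).$$
Kolmogorov's inequality for martingales yields
$$\mathrm P\big(\max_{t\le t_0}Z_t^{\rm loose}>1+u\big)\le\min\{1,O(\rho^2)u^{-2}\}.$$

For $t>t_0$, we have $\bar S_t/S_t\le\max\{S_t^\eta,\rho\}=\rho$. The maximal inequality for $M_t$ therefore gives
$$\mathrm P\big(\max_{t>t_0}Z_t^{\rm loose}>1+u\big)\le\rho/(1+u).$$
Adding the three bounds proves the lemma. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Choose $K$ with $z^{-K}>kx_0$. Take $M\ge K$ caches of capacity $c$, and one server that holds all $m$ items. For every item and every sequence $v_1,\dots,v_K$ of distinct caches, create a request of unit weight and unit demand, with path
$$v_1,\ w_1,\ v_2,\ w_2,\ \dots,\ v_K,\ w_K,\ \text{server}.$$
The relays $w_t$ have no storage and belong to this request alone. All links incident to $w_t$ have capacity $z^t$. Setting $y_{vi}=c/m$ at every cache admits all demand, so $\lambda_n^*=1$ for every $n$.

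Fix any $k$-placement. For each item $i$, the chunk sets held by independent, uniformly chosen caches form a $(k,z)$-process. Averaging the storage constraint over caches gives (4). If some chunk is alive at time $K$, then $Z_K>x_0$. Hence
$$\min\{Z^*,x_0\}=\min\{\max_{t\le K}Z_t,\ x_0\}.$$

The demand of a request and the links at its relays restrict its rate to at most $1/\max_{0\le t\le K}Z_t$, evaluated on its sequence of caches. By (2), the loss is at least the average over requests of $\varphi(\min\{\max_{t\le K}Z_t,x_0\})$.

Sampling $K$ caches with and without replacement differs by at most $K^2/M$ in total variation. The loss is therefore at least $\Lambda_0-\varphi(x_0)K^2/M$, for every placement. Let $M\to\infty$. ∎

*Proof of Lemma 5.* Let $\tau$ be the first time at which $Z_t>x$ or $Z_t=0$. This time is bounded, and $Z_\tau\le x/z$. Omitting chunks with $q_j=0$, define
$$V_t=\sum_{j\text{ alive at }t}\Big(\frac{z^{1-t}}{kx}\Big)^{\max\{\beta_j,1\}} .$$
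This is a submartingale, because $q_jz^{-\max\{\beta_j,1\}}\ge1$.

At time $\tau$, the bases in the sum add up to at most $zZ_\tau/x\le1$. The exponents are at least 1, so $V_\tau\le1$. Also $V_\tau=0$ unless $Z_\tau>x$. Thus $\mathrm P(Z^*>x)\ge\mathbb EV_\tau\ge V_0$. ∎

## Appendix D: Proof of Lemma 6

Throughout, $\delta$ is below a sufficiently small absolute constant, and $L=\ln(1/\delta)$. The hypothesis gives $\mathrm P(Z^*\ge2)\le\delta$.

Define the *drift* of chunk $j$ as $d_j=2q_j-1\in[-1,1]$. In each step, its contribution to $Z_t$ is multiplied by $1+d_j$ in conditional expectation. Let $W(s)$ be the fraction of chunks with $d_j\ge s$. Since $\sum_jd_j\ge0$,
$$D:=\int_0^1W(s)\,ds=\frac1k\sum_jd_j^+\ \ge\ \frac1k\sum_jd_j^- .\tag{6}$$
Step 1 bounds $D$ from below, and Steps 2–4 bound it from above.

**Step 1: at least half of the chunks have a definite negative drift.** Lemma 5 with $x=2$ gives
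$$\frac1k\sum_j(4k)^{-(\beta_j-1)^+}\le4\delta .$$
In particular, $D\le W(0)\le4\delta$.

By Markov's inequality, at least half of the chunks have $\beta_j-1\ge\zeta$, where $\zeta=\ln(1/(8\delta))/\ln(4k)$. Each of these has $d_j^-\ge1-2^{-\zeta}\ge\min\{\zeta,1\}/2$. By (6), $D\ge\min\{\zeta,1\}/4$. Since $D<1/4$, we conclude that
$$D\ge\frac\zeta4\ge\frac L{8\ln(4k)}.\tag{7}$$

**Step 2: chunks of small negative drift keep their total contribution near 1.** Let $J_0=\{j:-\sqrt\delta\le d_j<0\}$. By (6) and Step 1,
$$|J_0|/k\ge1-4\delta-4\sqrt\delta\ge1-8\sqrt\delta .$$
The process $Z_t^{J_0}$ is a supermartingale, and $(1-\sqrt\delta)^{-t}Z_t^{J_0}$ is a submartingale.

Put $T=\lceil6L^3\rceil$ and $T'=4T^3$. Let $\tau$ be the smaller of $T'$ and the first time with $Z_t>2$. Optional stopping gives
$$\mathbb EZ_\tau^{J_0}\ge(1-\sqrt\delta)^{T'}(1-8\sqrt\delta)\ge1-(T'+8)\sqrt\delta .$$
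Since $Z_\tau^{J_0}\le\min\{Z^*,4\}$, we have $\mathbb E(Z_\tau^{J_0}-1)^+\le3\delta$. Also $\mathrm P(\tau<T')\le\delta$. Therefore $F:=(1-Z_{T'}^{J_0})^+$ satisfies
$$\mathbb EF\le(T'+8)\sqrt\delta+4\delta\le(T'+12)\sqrt\delta.\tag{8}$$

**Step 3: this remains true when a chunk of nonnegative drift is forced to survive.** Fix $j$ with $q_j\ge1/2$. Let $\mathrm P_j$ be the law under which the sets $X_t$ are i.i.d. and conditioned to avoid $j$. Write $I_t=\mathbf 1\{j\notin X_t\}$ and $A=\sum_{t\le T'}I_t$.

Under $\mathrm P$, the process $(1-Z_t^{J_0})^+$ is a submartingale. Moreover, $F$ is a symmetric function of $X_1,\dots,X_{T'}$. Hence, for $t\le T$,
$$\mathbb E_j(1-Z_t^{J_0})^+\le q_j^{-t}\,\mathbb E[I_1\cdots I_tF]=q_j^{-t}\,\mathbb E\Bigg[\frac{\binom At}{\binom{T'}t}F\Bigg]\le\mathbb E\Big[\Big(\frac A{T'q_j}\Big)^tF\Big].$$

The factor $(A/(T'q_j))^t$ never exceeds $2^T$. It is at most $\mathrm e$ unless $A>T'q_j(1+1/T)$. By Hoeffding's inequality, the latter event has probability at most $\exp(-2T'q_j^2/T^2)\le\mathrm e^{-2T}$. So the right-hand side is at most $\mathrm e\,\mathbb EF+\mathrm e^{-T}$.

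By (8), Markov's inequality, and a union bound, every $u\ge\delta^{1/3}$ satisfies
$$\mathrm P_j\Big(\min_{t\le T}Z_t^{J_0}<1-\frac u2\Big)\le\frac{2(T+1)}{\delta^{1/3}}\Big(\mathrm e(T'+12)\sqrt\delta+\mathrm e^{-T}\Big)\le\frac14.\tag{9}$$

**Step 4: few chunks can have positive drift.** Fix $s\in[L^{-2},1]$ with $W:=W(s)\ge\delta^2$. Let $J=\{j:d_j\ge s\}$, which is disjoint from $J_0$. Let $\mathrm Q$ be the average of $\mathrm P_j$ over $j\in J$. On the first $t$ steps, its density with respect to $\mathrm P$ is
$$R_t=\frac1{|J|}\sum_{j\in J\text{ alive at }t}q_j^{-t}\ \le\ (1+s)^{-t}\frac{Z_t^J}W\ \le\ \mathrm e^{-st/2}\frac{Z_t^J}W.\tag{10}$$

Fix $u\in[\delta^{1/3},1]$, and let $\tau_u$ be the first time with $Z_t^J\ge u$. By (10),
$$\mathrm Q(\tau_u>T)\le\mathrm e^{-sT/2}\delta^{-2}\le\delta .$$
Combining this with (9), the event
$$\mathcal A=\{\tau_u\le T,\ Z_{\tau_u}^{J_0}\ge1-u/2\}$$
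has $\mathrm Q(\mathcal A)\ge1/2$. On $\mathcal A$, we have $Z^*\ge1+u/2$.

The process $Z_t^J$ starts at $W\le4\delta$ and at most doubles in each step. Hence, on $\mathcal A$, we have $\tau_u\ge L/2$ and $Z_{\tau_u}^J\le2u$. The event $\mathcal A$ is determined at time $\tau_u$, so $\mathrm Q(\mathcal A)=\mathbb E[R_{\tau_u}\mathbf 1_{\mathcal A}]$. Using (10) again,
$$\mathrm P(Z^*\ge1+u/2)\ge\mathrm P(\mathcal A)\ge\frac{W\mathrm e^{sL/4}}{4u}.$$
Integrating over $u$ gives
$$\delta\ge\frac12\int_{\delta^{1/3}}^1\mathrm P(Z^*\ge1+u/2)\,du\ge\frac{WL\,\mathrm e^{sL/4}}{24}.$$

Thus $W(s)\le\delta^2+24\delta\,\mathrm e^{-sL/4}/L$ for all $s\in[L^{-2},1]$. For smaller $s\ge0$, we use $W(s)\le4\delta$. Therefore
$$D\le\frac{4\delta}{L^2}+\delta^2+\frac{96\delta}{L^2}\le\frac{101\delta}{L^2}.$$
Comparing with (7) proves the lemma. ∎

## Appendix E: Proof of Theorem 2

**Upper bounds.** Let $\alpha<1+\sigma$, and fix a request. By Lemma 1 and independence across nodes, any $r$ given chunks are missing from all of the first $t$ nodes with probability at most $S_t^{\sigma r}$.

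For $x\ge1$ and $j\in[k]$, let $t_j$ be the first time with $S_t<j/(kx)$. It exists because the path ends at a server. If $Z_n^*>x$, then $N_{t_j}\ge j$ for some $j$. For $1\le r\le j$, Markov's inequality applied to $\binom{N_{t_j}}r$ gives
$$\mathrm P(N_{t_j}\ge j)\le\frac{\binom kr}{\binom jr}\Big(\frac j{kx}\Big)^{\sigma r}.$$
By (2), $\mathbb E\varphi(Z_n^*)\le\sum_{j=1}^kE_j$, where
$$E_j=\min_{1\le r\le j}\ \frac{\binom kr}{\binom jr}\cdot\frac{(j/k)^{\sigma r}}{\sigma r+1-\alpha}.$$
The first term is $E_1=k^{1-\sigma}/(1+\sigma-\alpha)$. This proves the upper bound in (b).

Now let $1<\sigma<2$. For each fixed $j\ge2$, taking $r=j$ gives $E_j=O(k^{2-2\sigma})$. For the remaining terms, let $\mu=(\sigma-1)/(\sigma+1)$ and take $r=\lceil\mu j\rceil$. For $0\le l<r$, Bernoulli's inequality gives
$$\frac{k-l}{j-l}\le1+\frac{k/j-1}{1-\mu}\le(k/j)^{(\sigma+1)/2}.$$
Hence $E_j=O(1/j)\,(j/k)^{\kappa j}$, where $\kappa=\mu(\sigma-1)/2$. Up to a constant factor, this is at most:

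- $k^{-\kappa j/2}$, for $2/\kappa\le j\le\sqrt k$;
- $2^{-\kappa j}$, for $\sqrt k<j\le k/2$;
- $k^{-1}\mathrm e^{-\kappa(k-j)/2}$, for $j>k/2$.

Each range sums to $O(1/k)$. This proves the upper bound in (c).

**Lower bound in (b).** Use Lemma 4 with $m=c^2$, so that $z=1-1/c$, and let $c\to\infty$. Condition (4) implies
$$\frac1{km}\sum_{i,j}(1-q_{ij})\le\frac{\sigma+1/c}{c}.\tag{11}$$
For $k=1$, we have $\mathrm P(Z_i^*>x)=q_{i1}^r$, where $r=1+\lfloor\ln x/\ln(1/z)\rfloor\le1+c\ln x$. By Jensen's inequality,
$$\frac1m\sum_i\mathrm P(Z_i^*>x)\ge\Big(1-\frac{\sigma+1/c}c\Big)^{1+c\ln x}.$$
The right-hand side tends to $x^{-\sigma}$ uniformly on $[1,x_0]$. Integrate, and let $x_0\to\infty$.

**Lower bound in (c).** Keep the same parameters, and let $\sigma>1$ be arbitrary. Put $\beta'=\min\{\beta,\sigma+1\}$. By concavity, $1-z^\beta\ge\beta'(1-z^{\sigma+1})/(\sigma+1)$. Hence, by (11), the average of the $\beta'_{ij}$ is at most
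$$\sigma_c=\Big(\sigma+\frac1c\Big)\frac{(\sigma+1)(1-z)}{1-z^{\sigma+1}},$$
which tends to $\sigma$ as $c\to\infty$.

Choose $k_0$ so that every $a\in(0,1/k_0]$ satisfies $\ln(1/a)\ge1$ and $a^{1-\sigma}\ge1+\sigma\ln(1/a)$. For such $a$ and all $\beta\in[0,\infty]$,
$$a^{\max\{\beta,1\}}\ge a^\sigma\big(1-(\beta'-\sigma)\ln(1/a)\big).$$
For $\beta<1$, this follows from the choice of $k_0$. For $1\le\beta\le\sigma+1$, it is the tangent inequality for the convex function $\beta\mapsto a^\beta$. For larger $\beta$, the right-hand side is nonpositive.

For $k\ge k_0$, apply Lemma 5 with $a=z/(kx)$:
$$\frac1m\sum_i\mathrm P(Z_i^*>x)\ge ka^\sigma\big(1-(\sigma_c-\sigma)\ln(1/a)\big).$$
As $c\to\infty$, the right-hand side tends to $k^{1-\sigma}x^{-\sigma}$ uniformly on $[1,x_0]$. Letting $x_0\to\infty$ gives
$$\Lambda_\alpha(k,\sigma)\ge k^{1-\sigma}\int_1^\infty x^{\alpha-2-\sigma}\,dx.\tag{12}$$

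**Proof of (a).** If $\sigma>1$ and $\alpha\ge1+\sigma$, the integral in (12) diverges. This covers $k\ge k_0$. For smaller $k$, split every chunk into $k_0$ pieces that are always stored together. This changes neither $Z_i^*$ nor (11), so the same argument applies.

If $\sigma=1$, take $c=1$ and $m=2$. By (4), some chunk has $q_{ij}\ge1/2$, so Lemma 5 gives $\mathrm P(Z_i^*>x)\ge1/(2kx)$ for its item. For $\alpha\ge2$, the resulting bound in Lemma 4 tends to infinity with $x_0$. ∎
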